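# A two-thirds law for robust trusses under stress constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the lightest elastic truss that satisfies stress constraints under a primary load and every perturbation in an ellipsoid. All bars share one material and one stress bound, and there are no displacement constraints or upper bounds on the volumes. Let $w_0$ and $w_1$ be the optimal weights for the primary load alone and for the perturbations alone, and let $\rho=w_1/w_0$. We prove that, as the lower bound on the volumes tends to zero, the robust optimum is at most $(w_0^{2/3}+w_1^{2/3})^{3/2}$. For every $\rho$, some four-bar truss attains this value. The worst relative cost of robustness over all ground structures is therefore $\frac32\rho^{2/3}$ to leading order, against $\rho$ when elastic compatibility is ignored. The leading term is the same if bars may be removed together with their constraints. A convex model gives a design within the factor $1+\frac32\rho^{2/3}$ of the global optimum. Unless P = NP, neither the exponent $2/3$ nor the constant $3/2$ can be improved in polynomial time as $\rho\to0$, even for plane trusses with one direction of perturbation.

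**Keywords** truss optimization · robust design · stress constraints · singular optima · approximation algorithms

## 1 Introduction

Canelas, Carrasco and López applied the Sequential Parametric Convex Approximation (SPCA) method of Beck et al (2010) to trusses loaded by $f+Qe$, $\|e\|\le1$. Here $f\in\mathbb R^n$ is the primary load, and $Q\in\mathbb R^{n\times d}$ describes an ellipsoid of small secondary loads. With one material and a common stress bound, as in their examples, the stress-constrained model reads, in suitable units,

$$
\begin{cases}
\min\limits_{x\in\mathbb R^m}\ \sum_{i=1}^m x_i\\
\text{s.t.}\quad |f^\top K(x)^{-1}b_i|+\|Q^\top K(x)^{-1}b_i\|\le1,\quad i=1,\dots,m,\\
\qquad\ x\ge\varepsilon .
\end{cases}\tag{$P_\varepsilon$}
$$

The variable $x_i$ is the volume of bar $i$, and $K(x)=\sum_i x_ib_ib_i^\top$ is the stiffness matrix. Under a displacement $u$, both the strain and the stress of bar $i$ equal $b_i^\top u$.

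Two optimal values are of interest. The *sizing* optimum $W_{\rm siz}$ is the limit of the value of $(P_\varepsilon)$ as $\varepsilon\downarrow0$. The *topology* optimum $W_{\rm top}$ allows bars to be removed together with their constraints. It can be strictly smaller, which is the stress singularity phenomenon (Sved and Ginos 1968; Cheng and Guo 1997).

Problem $(P_\varepsilon)$ is nonconvex, and the convergence theory of the SPCA method concerns its KKT points only. In the examples of Canelas et al, perturbations of at most 5% raise the computed weight by 5% to 9%. This leaves two questions. How much material can a small perturbation require? How close to the global optimum can an efficient method come?

We measure the perturbation by $\rho=w_1/w_0$, where $w_0$ is the optimal weight for $Q=0$ and $w_1$ is the optimal weight for $f=0$. Both are values of convex programs. In the first part of the paper we show that every ground structure satisfies

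$$
(1+\rho)\,w_0\ \le\ W_{\rm top}\ \le\ W_{\rm siz}\ \le\ (1+\rho^{2/3})^{3/2}\,w_0 .\tag{1}
$$

The upper bound is constructive. It comes from the expected compliance model of Alvarez and Carrasco (2005), applied after enlarging the perturbation by the factor $\rho^{-1/3}$. This gives a polynomial algorithm with approximation ratio $1+\frac32\rho^{2/3}$.

In the second part we show that these results are sharp, already for plane trusses and $d=1$:

- For every $\rho>0$, some truss attains the upper bound on $W_{\rm siz}$.
- The worst value of $W_{\rm top}/w_0$ over perturbations of size at most $\rho$ is $1+\frac32\rho^{2/3}+O(\rho^{5/6})$ as $\rho\to0$.
- There is an absolute constant $C$ such that, for every sufficiently small fixed $\rho$, approximating either optimum within $1+\frac32\rho^{2/3}-C\rho^{5/6}$ on these instances is NP-hard.

The closest earlier results omit either compatibility or the stress constraints. For $d=1$, the lower bound in (1) is the superposition principle of plastic design (Spillers and Lev 1971; Hemp 1973; Nagtegaal and Prager 1973), and the upper bound can be viewed as its elastic counterpart. Worst-case compliance design is convex (Ben-Tal and Nemirovski 1997). Kanno and Guo (2010) treat robust stress constraints by mixed integer programming, and Yates et al (1982) proved hardness for discrete bar sizes, whereas our volumes are continuous. We know of no earlier sharp bound on the elastic optimum in terms of the size of the perturbation.

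Displacement constraints, upper bounds on the volumes, several materials and buckling are not covered. Our plane trusses may have roller supports and crossing bars, but no overlapping bars.

Section 2 proves the general bound and gives the algorithm. Section 3 proves sharpness and hardness. Section 4 works out two small examples, and Section 5 concludes.

## 2 General bound

It costs nothing to allow several independent ellipsoids. A *system* consists of vectors $b_1,\dots,b_m\in\mathbb R^n$, called bars, and load matrices $Q_0,\dots,Q_k$ with $n$ rows. Its loads are $\sum_jQ_je_j$ with $\|e_j\|\le1$. Since the stress bound is symmetric, $(P_\varepsilon)$ is the case $k=1$, $Q_0=f$, $Q_1=Q$.

**Assumption 1** *The vectors $b_i$ are nonzero and span $\mathbb R^n$, and the matrices $Q_j$ are nonzero.*

**Definition 1** A design $x\ge0$ is *admissible* if there are displacement matrices $V_j$ with $K(x)V_j=Q_j$ and

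$$
\sum_{j=0}^k\|V_j^\top b_i\|\le1\quad\text{whenever }x_i>0.\tag{2}
$$

The infimum of the weight $\sum_ix_i$ over admissible designs is $W_{\rm top}$. The infimum over admissible designs with all $x_i>0$ is $W_{\rm siz}$.

We call $x_iV_j^\top b_i$ the *force* in bar $i$. Physically it is the axial force multiplied by the length. For any matrix $F$ with $n$ rows, define

$$
w(F)=\min\Big\{\sum_i\|S_i\|\ \Big|\ \sum_ib_iS_i^\top=F\Big\},
$$

and put

$$
w_j=w(Q_j),\qquad \Phi=\Big(\sum_jw_j^{2/3}\Big)^{3/2},\qquad \theta_j=\Big(\frac{w_j}{\Phi}\Big)^{2/3}.
$$

Then $\sum_j\theta_j=1$ and $\sum_jw_j/\sqrt{\theta_j}=\Phi$. With $F=[Q_0/\sqrt{\theta_0},\dots,Q_k/\sqrt{\theta_k}]$ and $\varepsilon>0$, consider the convex problem

$$
\min_{x\ge\varepsilon}\ J(x):=\sum_ix_i+\operatorname{tr}\big(F^\top K(x)^{-1}F\big).\tag{$C_\varepsilon$}
$$

**Theorem 1** *Under Assumption 1, every minimizer of $(C_\varepsilon)$ is admissible and has weight at most $\Phi+m\varepsilon$. Moreover,*

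$$
\sum_jw_j\le W_{\rm top}\le W_{\rm siz}\le\Big(\sum_jw_j^{2/3}\Big)^{3/2}.\tag{3}
$$

*Proof* The forces $S_{ij}=x_iV_j^\top b_i$ of an admissible design satisfy $\sum_ib_iS_{ij}^\top=Q_j$ and $\sum_j\|S_{ij}\|\le x_i$. Summing over $i$ gives the first inequality. The second is immediate.

The function $J$ is continuous and coercive on $x\ge\varepsilon$, so it has a minimizer $x$. Put $a_i=\|F^\top K(x)^{-1}b_i\|$. Since $\partial J/\partial x_i=1-a_i^2$, we have $a_i\le1$, with equality if $x_i>\varepsilon$. The Cauchy–Schwarz inequality gives

$$
\sum_j\|Q_j^\top K(x)^{-1}b_i\|\le\Big(\sum_j\theta_j\Big)^{1/2}a_i=a_i ,\tag{4}
$$

so $x$ is admissible. The trace in $J(x)$ equals $\sum_ix_ia_i^2$, and hence

$$
J(x)\ge2\sum_ix_i-m\varepsilon .\tag{5}
$$

Let $(S_i)$ attain $w(F)$, and set $x_i'=\|S_i\|+\varepsilon$ and $V=K(x')^{-1}F$. Then

$$
\operatorname{tr}(F^\top V)=\sum_i\big(2S_i^\top V^\top b_i-x_i'\|V^\top b_i\|^2\big)\le\sum_i\frac{\|S_i\|^2}{x_i'}\le w(F).
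$$

Therefore

$$
\min J\le2w(F)+m\varepsilon .\tag{6}
$$

Concatenating optimal forces for the blocks of $F$ shows that $w(F)\le\sum_jw_j/\sqrt{\theta_j}=\Phi$. Now (5) and (6) give $\sum_ix_i\le\Phi+m\varepsilon$. Letting $\varepsilon\downarrow0$ completes the proof. ∎

*Remark 1* For $k=0$ the two ends of (3) coincide. Thus $w_j$ is the optimal elastic weight for the $j$-th ellipsoid alone, as stated in the introduction. For one load this is the classical equivalence of stress and compliance design (Hemp 1973). The optimality condition used above is familiar in the design of experiments (Elfving 1952; Studden 1971).

*Remark 2* For $k=1$, the trace in $J$ is $1/\theta_0$ times the expected compliance under a random load with mean $f$ and covariance $\rho^{-2/3}QQ^\top$. Problem $(C_\varepsilon)$ is equivalent to minimizing $\sum_i(x_i+\beta_i)$ subject to

$$
\|S_i\|^2\le x_i\beta_i,\qquad \sum_ib_iS_i^\top=F,\qquad x\ge\varepsilon .
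$$

This program has $m$ second-order cones, while each SPCA subproblem of Canelas et al has on the order of $m^2$. Any feasible descent method started from its solution inherits the weight bound of Theorem 1.

### 2.1 Solving the convex model inexactly

**Lemma 1** *Let $0<\delta\le1$, and let $x\ge\varepsilon$ satisfy $J(x)\le\min J+\varepsilon\delta^2$. Then $(1+\delta)x$ is admissible, and*

$$
\sum_ix_i\le\Big(\sqrt{w(F)}+\sqrt{(m+1)\varepsilon}\Big)^2 .
$$

*Proof* Define $a_i$ as above. If $a_i>1$, increase $x_i$ by $\lambda=\varepsilon(a_i-1)$. Since $b_i^\top K(x)^{-1}b_i\le1/\varepsilon$, the Sherman–Morrison formula shows that $J$ decreases by at least

$$
\frac{\lambda a_i^2}{1+\lambda/\varepsilon}-\lambda=\varepsilon(a_i-1)^2 .
$$

Hence $a_i\le1+\delta$, and $(1+\delta)x$ is admissible by (4).

Write $W=\sum_ix_i$. We have $w(F)^2\le(\sum_ix_ia_i)^2\le W\sum_ix_ia_i^2$. Together with (6), this gives

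$$
W+w(F)^2/W\le J(x)\le2w(F)+(m+1)\varepsilon .
$$

Thus $\sqrt W-w(F)/\sqrt W\le\sqrt{(m+1)\varepsilon}$. This proves the bound when $W\ge w(F)$, and otherwise the bound is trivial. ∎

**Corollary 1** *Let $k=1$ and fix $\bar\rho>0$. For rational data satisfying Assumption 1 and $\rho\le\bar\rho$, a positive admissible design of weight at most $(1+\frac32\bar\rho^{2/3})W_{\rm top}$ can be computed in polynomial time.*

*Proof* The ellipsoid method solves $(C_\varepsilon)$ and the programs defining $w_j$ in time polynomial in the input size and the number of correct digits (Grötschel et al 1988). Lemma 1 holds for any positive rational $\theta_j$ with sum one, and then $w(F)\le\sum_jw_j/\sqrt{\theta_j}$. Choosing $\theta_j$ accurately, and $\varepsilon/\Phi$ and $\delta$ small, we obtain weight at most $(1+\delta')\Phi$ for any fixed $\delta'>0$.

Put $z=\rho^{2/3}$. By (3),

$$
\frac{\Phi}{W_{\rm top}}\le\frac{(1+z)^{3/2}}{1+z^{3/2}}\le\frac{1+\frac32z+\frac38z^2}{1+z^{3/2}}<1+\tfrac32z .
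$$

The second expression is continuous and equals $1$ at $z=0$. Its maximum on $[0,\bar\rho^{2/3}]$ is therefore strictly below $1+\frac32\bar\rho^{2/3}$, which leaves room for $\delta'$. ∎

## 3 Sharpness and hardness

### 3.1 Realization by plane trusses

We first show that every system behaves exactly like some plane truss. Each bar is replaced by a funicular polygon with hangers, as in graphic statics.

**Lemma 2** *For every system satisfying Assumption 1 there is a plane truss, also satisfying Assumption 1, with the same values of $w_j$, $W_{\rm siz}$ and $W_{\rm top}$. It has pin and roller supports and no overlapping bars, and its load matrices have the same numbers of columns. For rational data it has rational coordinates and can be constructed in polynomial time.*

*Proof* For $j=1,\dots,n$, place at $(j,0)$ a roller that moves vertically. Its downward displacement is the $j$-th coordinate of the system, and the loads act on these coordinates only. Let $\Gamma=4m(n+1)\max_i\|b_i\|_1$.

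Suppose that $b_i$ has nonzero entries $\beta_1,\dots,\beta_p$ in positions $j_1<\dots<j_p$. Draw a polygonal line $A_0,\dots,A_{p+1}$ with abscissae $0,j_1,\dots,j_p,n+1$. Its first segment is horizontal at height $i$, and its slope increases by $\beta_l/\Gamma$ at $A_l$. Pin both ends, and join $A_l$ to roller $j_l$ by a hanger. Give every segment a tension with horizontal component $\Gamma$, and give hanger $l$ the tension $\beta_l$. These forces are in equilibrium at $A_1,\dots,A_p$ and balance the load $b_i$.

Apply the shear $(X,Y)\mapsto(X+iY,Y)$ to this group of bars and to its force vectors. The rollers stay in place, equilibrium is preserved, and vertical components do not change. The polygons lie in disjoint horizontal strips, and their slopes are smaller than $1/m$ in absolute value. The hangers of group $i$ have slope $1/i$. Hence no two bars overlap.

Let $\hat b_l$ be the bar vectors of group $i$, and let $c_l\ne0$ be the corresponding products of tension and length. We have shown that

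$$
\sum_lc_l\hat b_l=b_i .\tag{7}
$$

Lengthen the first segments until $\sum_l|c_l|$ is the same for all groups. Then rescale the whole drawing so that this sum is $1$. All these operations are rational.

At each free node $A_l$, the incoming segment and the hanger are not parallel. So, given the roller displacements, the strains of all bars in the group except the last segment can be prescribed freely, and they determine the displacements of $A_1,\dots,A_p$. With (7), this shows that the truss satisfies Assumption 1. It also shows that the forces in equilibrium at $A_1,\dots,A_p$ are exactly those of the form $(c_lS_i)_l$. Thus each $w_j$ is unchanged.

Given an admissible design $x$ of the system, set $\hat x_l=|c_l|x_i$. Give bar $l$ the strains of bar $i$ multiplied by $\operatorname{sign}c_l$, which by (7) is consistent for the last segment as well. This design is admissible and has the same weight.

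Conversely, let $\hat x$ be admissible for the truss, with forces $c_lS_i$ in group $i$. If some volume in the group vanishes, then $S_i=0$, and we set $x_i=0$. Otherwise set

$$
x_i=\Big(\sum_lc_l^2/\hat x_l\Big)^{-1}\le\sum_l\hat x_l ,
$$

where the inequality is Cauchy–Schwarz. By (7), the strain of bar $i$ is $S_i/x_i$, and it satisfies (2) because $\sum_l|c_l|=1$. Hence $x$ is admissible and no heavier than $\hat x$. Both correspondences preserve positivity. ∎

### 3.2 The exact worst case for sizing

**Theorem 2** *For any positive numbers $w_0,\dots,w_k$ there is a plane truss, with one-column load matrices satisfying $w(Q_j)=w_j$, for which*

$$
W_{\rm top}=\sum_jw_j\qquad\text{and}\qquad W_{\rm siz}=\Big(\sum_jw_j^{2/3}\Big)^{3/2}.
$$

*Proof* By Lemma 2 it suffices to give a system. In $\mathbb R^{k+1}$, take as bars the canonical vectors $e^j$ and the vectors $b_\sigma=\sum_j\sigma_j\sqrt{\theta_j}\,e^j$, where $\sigma\in\{\pm1\}^{k+1}$ is taken up to a global sign. Let $Q_j=w_je^j$. All bars are unit vectors, so $w(Q_j)=w_j$. Giving the bar $e^j$ volume $w_j$ and removing the other bars attains the lower bound in (3).

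Let $x>0$ be admissible, and write $K=K(x)$. The constraint on $b_\sigma$ implies

$$
\sum_j\sigma_jw_j\,(e^j)^\top K^{-1}b_\sigma\le1 .
$$

Averaging over all $\sigma$ and using $(K^{-1})_{jj}\ge1/K_{jj}$ gives $\sum_jw_j\sqrt{\theta_j}/K_{jj}\le1$. The weight equals $\operatorname{tr}K$, so by Cauchy–Schwarz

$$
\sum_ix_i=\sum_jK_{jj}\ge\Big(\sum_jw_j^{1/2}\theta_j^{1/4}\Big)^2=\Phi .
$$

Theorem 1 gives the reverse inequality for $W_{\rm siz}$. ∎

In this example the extra weight disappears once the bars $b_\sigma$ are removed. The main theorem shows that, for small perturbations, removing bars does not help in the worst case. It also shows that the instances where the extra weight is avoidable are hard to recognize.

**Theorem 3** *There are absolute constants $C,\rho_0>0$ with the following property. Fix $0<\bar\rho\le\rho_0$, and consider plane trusses with rational data, $k=d=1$ and $\rho\le\bar\rho$.*

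*(a) Some such truss satisfies*

$$
W_{\rm top}\ge\big(1+\tfrac32\bar\rho^{2/3}-17\bar\rho^{5/6}\big)w_0 .\tag{8}
$$

*(b) It is NP-hard to distinguish the trusses satisfying (8) from those with $W_{\rm siz}\le(1+C\bar\rho^{5/6})w_0$.*

*(c) It is NP-hard to approximate either $W_{\rm siz}$ or $W_{\rm top}$ within the factor $1+\frac32\bar\rho^{2/3}-C\bar\rho^{5/6}$.*

The proof occupies the rest of this section. From now on we write bars and loads as linear forms in the displacement coordinates, so that $b_i(u)=b_i^\top u$.

### 3.3 A displacement inverter

The first ingredient is a structure that can move its output against a resisting force only if a given graph has a large cut. Cuts were encoded by interval parameters of a linear system, for a different purpose, by Poljak and Rohn (1993).

Let $G$ be a graph with $N\ge1$ edges and maximum cut size $\operatorname{mc}(G)$, and let $1\le\kappa\le N$. The *inverter* has a coordinate $t$, a coordinate $r_j$ for each vertex $j$, and a coordinate $o_e$ for each edge $e=\{j,l\}$. Its bars are

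$$
t\pm r_j,\qquad o_e\pm(r_j-r_l),
$$

and its output is the form

$$
\chi=\frac1N\Big(\sum_eo_e-2\kappa t\Big).
$$

**Lemma 3** *The inverter has the following properties.*

*(a) $w(2t-\chi)\le5$.*

*(b) Suppose that $\operatorname{mc}(G)\le\kappa$. If $x\ge0$ and $K(x)v=\lambda t-S\chi$ with $\lambda,S>0$, then $\chi(v)\le0$.*

*(c) Suppose that $\operatorname{mc}(G)\ge\kappa+\gamma N$ with $\gamma>0$. Then some $x\ge0$ of weight at most $60/\gamma$ has $K(x)$ positive definite, and $v=K(x)^{-1}(2t-\chi)$ satisfies $\gamma/4\le\chi(v)\le1/2$ and $|b_i(v)|\le1$ for every bar.*

*Proof* (a) Orient the edges arbitrarily, and let $n_j$ be the outdegree minus the indegree of $j$. For each edge $e=(j,l)$, give the bar $o_e-r_j+r_l$ the force $-1/N$. Give the bars $t\pm r_j$ forces $F_j^\pm>0$ with

$$
F_j^--F_j^+=n_j/N,\qquad \sum_j(F_j^++F_j^-)=2+2\kappa/N .
$$

Such forces exist because $\sum_j|n_j|/N\le2$. Together these forces balance $2t-\chi$, and their absolute values sum to at most $5$.

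(b) We first show that

$$
\chi^\top K(x)^{-1}t\le0\qquad\text{for all }x>0.\tag{9}
$$

The displacement $K(x)^{-1}t$ has a positive coordinate $t$. Among displacements with the same value of $t$, it is the unique minimizer of the strain energy. Equilibrium in the coordinate $o_e$ gives $o_e=\vartheta_e(r_j-r_l)$ with $|\vartheta_e|<1$.

Project every $r_j$ onto $[-t,t]$, and recompute each $o_e$ with the same $\vartheta_e$. No strain increases in absolute value, so uniqueness gives $|r_j|\le t$. A convex function on a cube attains its maximum at a vertex. Hence

$$
\sum_eo_e\le\sum_{\{j,l\}}|r_j-r_l|\le2t\operatorname{mc}(G)\le2\kappa t,
$$

which is (9).

Now let $x\ge0$ and $v$ be as in the statement. Put $K_1=\sum_ib_ib_i^\top$, and for $\eta>0$ let $z=(K(x)+\eta K_1)^{-1}\chi$. Then $z^\top t\le0$ by (9), and $z^\top\chi\ge\eta z^\top K_1z$. Therefore

$$
\chi(v)=z^\top(\lambda t-S\chi+\eta K_1v)\le\eta\,(z^\top K_1v-Sz^\top K_1z)\le\frac{\eta}{4S}\,v^\top K_1v .
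$$

Letting $\eta\downarrow0$ proves (b).

(c) Let $\sigma_j=\pm1$ describe a maximum cut, and put $\delta=\gamma/3$. Orient each edge $e=(j,l)$ so that $\sigma_j\ge\sigma_l$, and define $v$ by

$$
t=\tfrac14,\qquad r_j=\tfrac14(1-\delta)\sigma_j,\qquad o_e=r_j-r_l-\tfrac14\delta .
$$

All strains lie in $[-1,1]$. Take the forces from (a) for this orientation. Each loaded bar has a strain of the same sign as its force, and of absolute value at least $\delta/4$. Define its volume as force divided by strain, and give the other bars volume zero.

Then $K(x)v=2t-\chi$, and the weight is at most $20/\delta=60/\gamma$. The loaded bars span the space, so $K(x)$ is positive definite. Finally,

$$
\chi(v)=\frac{(1-\delta)\operatorname{mc}(G)-\kappa}{2N}-\frac\delta4\in\Big[\frac\gamma4,\frac12\Big].\qquad∎
$$

### 3.4 The main construction

Let $0<\tau\le1/10$ and $c=1-\tau^4/2$. Add to the inverter four coordinates $p,h,g_+,g_-$ and six bars:

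- the *main bar* $p$;
- the *brace* $h+\tau\chi$;
- two *short bars* $g_\pm$;
- two *long bars* $\ell_\pm$, defined by

$$
(1-\tau^3)\,\ell_\pm+\tau^3g_\pm=cp\pm\tau^2h .\tag{10}
$$

The primary load $f$ and the secondary load $Q=q$ are

$$
f=p+2\tau(\ell_++\ell_-),\qquad q=\tau^6h+2\tau^7(g_+-g_-+t).
$$

By (10), a long and a short bar in series play the role of a bar $b_\sigma$ in Theorem 2. The small extra loads make each of them too expensive to remove. While they are present, any secondary motion in $h$ costs material. If the graph has a large cut, the inverter pulls on the brace and cancels most of that motion.

**Lemma 4** *This system has $w_0=1+4\tau$ and $\rho\le\tau^6(1+5\tau)$. Moreover:*

*(a) if $\operatorname{mc}(G)\le\kappa$, then $W_{\rm top}\ge w_0+\frac32\tau^4-5\tau^5$;*

*(b) if $\operatorname{mc}(G)\ge\kappa+\gamma N$ with $\gamma>0$, then $W_{\rm siz}\le w_0+5\tau^5/\gamma$.*

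*Proof* Let $u^0$ have $p=1$, $g_\pm=1-\tau/2$, and all other coordinates zero. Then $\ell_\pm(u^0)=1$, and all strains lie in $[0,1]$. Any forces $s_i$ balancing $f$ therefore satisfy

$$
\sum_i|s_i|\ge\sum_is_ib_i(u^0)=f(u^0)=1+4\tau .\tag{11}
$$

The expression defining $f$ attains this value, so $w_0=1+4\tau$. Next,

$$
q=\tau^6(h+\tau\chi)+2\tau^7g_+-2\tau^7g_-+\tau^7(2t-\chi).\tag{12}
$$

Lemma 3(a) gives $w_1\le\tau^6+9\tau^7$, and the bound on $\rho$ follows.

(a) Let $x$ be admissible, with weight $W$ and displacements $K(x)u=f$, $K(x)v=q$. Its primary and secondary forces satisfy $|s_i|+|S_i|\le x_i$. Write the primary forces in the long bars as $2\tau+(1-\tau^3)\alpha_\pm$, and their secondary forces as $(1-\tau^3)\beta_\pm$. Let $S$ be the secondary force in the brace. Equilibrium in the coordinates $g_\pm$ and $h$ gives

$$
s_{g_\pm}=\tau^3\alpha_\pm,\qquad S_{g_\pm}=\tau^3\beta_\pm\pm2\tau^7,\qquad S+\tau^2(\beta_+-\beta_-)=\tau^6 .\tag{13}
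$$

*Case 1: a long bar is absent.* By (13), the corresponding short bar has primary force at most $-2\tau^4$. Its term in the middle sum of (11) is negative, so the absolute primary forces of the other bars already sum to at least $w_0$. Thus $W\ge w_0+2\tau^4$.

*Case 2: a short bar is absent.* The corresponding $\beta_\pm$ has absolute value $2\tau^4$. Hence

$$
W\ge\sum_i(|s_i|+|S_i|)\ge w_0+2(1-\tau^3)\tau^4\ge w_0+\tfrac32\tau^4 .
$$

*Case 3: all four bars are present.* Put

$$
D_\pm=(1-\tau^3)|\ell_\pm(v)|+\tau^3|g_\pm(v)|,\qquad D=\tfrac12(D_++D_-).
$$

Subtracting the two identities (10) at $v$ gives $\tau^2|h(v)|\le D$. Adding them at $u$ and using the four stress constraints gives $cp(u)\le1-D$. Since $\ell_\pm(u)\le1$, we obtain

$$
f(u)\le\frac{1-D}{c}+4\tau .\tag{14}
$$

Let $y$ be the volume of the brace, let $\bar x$ be the larger volume of the two long bars, and put $Y=y+2\tau^4\bar x$. The bars of the inverter carry the secondary load $2\tau^7t-S\tau\chi$. If $S>0$, Lemma 3(b) gives $\chi(v)\le0$. So, whatever the sign of $S$,

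$$
S=y\,\big(h(v)+\tau\chi(v)\big)\le y\,|h(v)|\le yD/\tau^2 .
$$

Also $(1-\tau^3)|\beta_\pm|\le\bar x\,|\ell_\pm(v)|$, so $|\beta_\pm|\le\bar xD_\pm/(1-\tau^3)^2$. The last equation of (13) now yields

$$
YD\ge(1-\tau^3)^2\tau^8 .\tag{15}
$$

Define a test displacement $u^*$ with $p=1$, $|h|=\tau^2/2$, $g_\pm=c\pm\tau^2h$, and zero inverter coordinates. By (10), the two long bars have strains $1$ and $1-\tau^4$. Choose the sign of $h$ so that the strain $1-\tau^4$ falls on a long bar of volume $\bar x$. Then $f(u^*)=w_0-2\tau^5$, and

$$
(u^*)^\top K(x)u^*\le W-\big(1-\tfrac14\tau^4\big)y-(2\tau^4-\tau^8)\bar x\le W-cY .
$$

Expanding $(u-u^*)^\top K(x)(u-u^*)\ge0$ gives $W\ge2f(u^*)-f(u)+cY$. By (14), (15) and the arithmetic–geometric mean inequality,

$$
\begin{aligned}
W&\ge w_0-4\tau^5-\frac{\tau^4}{2c}+\frac Dc+cY\\
&\ge w_0-4\tau^5-\frac{\tau^4}{2c}+2(1-\tau^3)\tau^4\ \ge\ w_0+\tfrac32\tau^4-5\tau^5 .
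\end{aligned}
$$

(b) Take $u^0$ as the primary displacement. For the secondary displacement $v$, use Lemma 3(c) on the inverter, and set $p=0$, $h=\tau^2/2$, $g_\pm=\pm\tau/2$. With $\alpha=4\tau^3(1-\tau/2)$ and $\zeta=\tau^2/2+\tau\chi(v)$, choose the following volumes.

| Bar | Primary strain | Secondary strain | Volume |
|---|---|---|---|
| main | $1$ | $0$ | $1-2c\alpha$ |
| each long bar | $1$ | $0$ | $2\tau+(1-\tau^3)\alpha$ |
| each short bar | $1-\tau/2$ | $\pm\tau/2$ | $4\tau^6$ |
| brace | $0$ | $\zeta$ | $\tau^6/\zeta$ |
| inverter | $0$ | as in Lemma 3(c) | $\tau^7$ times those of Lemma 3(c) |

Primary equilibrium follows from (10), and secondary equilibrium from (12). Since $\gamma\tau/4\le\zeta\le1$, every bar satisfies the stress bound, including those of zero volume. The first five bars have total weight $w_0+\tau^4\alpha+4\tau^7\le w_0+8\tau^7$. As $\gamma\le1$, the whole design weighs at most

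$$
w_0+8\tau^7+\frac{4\tau^5+60\tau^7}{\gamma}\le w_0+\frac{5\tau^5}{\gamma}.
$$

The bars of positive volume span the space, so the stresses depend continuously on $x$ near this design. Adding $\varepsilon$ to every volume and rescaling by a factor $1+o(1)$ gives positive admissible designs. Letting $\varepsilon\downarrow0$ proves (b). ∎

*Proof of Theorem 3* We use the gap version of maximum cut (Papadimitriou and Yannakakis 1991; Arora et al 1998): there is an absolute constant $\gamma>0$ for which it is NP-hard, given $G$ and an integer $1\le\kappa\le N$, to distinguish $\operatorname{mc}(G)\le\kappa$ from $\operatorname{mc}(G)\ge\kappa+\gamma N$.

Put $C=18+10/\gamma$ and $\rho_0=C^{-6}$. Given $\bar\rho\le\rho_0$, fix a rational $\tau>0$ with

$$
\tau^6(1+5\tau)\le\bar\rho\le\tau^6(1+6\tau).
$$

Then $\tau\le\bar\rho^{1/6}<1/10$ and $\tau^4\ge\bar\rho^{2/3}-4\tau^5$. Lemmas 4 and 2 turn $(G,\kappa)$, in polynomial time, into a plane truss with $\rho\le\bar\rho$ and $w_0=1+4\tau$.

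If $\operatorname{mc}(G)\le\kappa$, then

$$
W_{\rm top}/w_0\ge1+\tfrac32\tau^4-11\tau^5\ge1+\tfrac32\bar\rho^{2/3}-17\bar\rho^{5/6}.
$$

Taking a single edge and $\kappa=1$ proves (a). If $\operatorname{mc}(G)\ge\kappa+\gamma N$, then $W_{\rm siz}/w_0\le1+(5/\gamma)\bar\rho^{5/6}$. After decreasing $\rho_0$ if necessary, the two classes in (b) are disjoint, and (b) follows.

Since $W_{\rm top}\le W_{\rm siz}$, these two estimates apply to both optima. Their ratio is at least $1+\frac32\bar\rho^{2/3}-(17+10/\gamma)\bar\rho^{5/6}$, which proves (c). ∎

## 4 Examples

Theorem 3 is asymptotic, and its constants have not been optimized. The following examples show that the exponent $2/3$ matters for ordinary perturbations. Each has one free node, with $f=(1,0)$ and $Q=(0,\rho)^\top$. In both, $w_0=1$ and $w_1=\rho$, so $\rho$ is also the ratio of the force magnitudes.

*Example 1* Take four bars of unit length, in the directions $(1,0)$, $(0,1)$ and $(\cos\varphi,\pm\sin\varphi)$, where $\tan^3\varphi=\rho$. This is the system of Theorem 2 with $k=1$. Hence $W_{\rm siz}=(1+\rho^{2/3})^{3/2}$, while $W_{\rm top}=1+\rho$. By (1), no truss with the same $\rho$ has a larger ratio between its sizing optimum and its singular optimum.

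*Example 2* Take three bars, with vectors $(1,\phi)$, $(1,-\phi)$ and $(0,1)$, where $\rho=4\phi^3$ and $0<\phi\le1/4$. We claim that

$$
W_{\rm top}\ge1+3\phi^2=1+3(\rho/4)^{2/3}.
$$

By equilibrium, the primary forces are $(1\pm\eta)/2$ and $-\phi\eta$, and the secondary forces are $\pm\phi^2S/2$ and $\rho-\phi^3S$, for some $\eta$ and $S$. Write the volumes as $x_\pm$ and $\phi^2Y$. The stress constraints give

$$
2x_\pm\ge|1\pm\eta|+\phi^2|S|,\qquad |\eta|\le\phi Y .
$$

The weight is therefore at least $1+\phi^2(|S|+Y)$.

Suppose that $|S|+Y<3$. Then $|\eta|<1$, so both inclined bars are present, and the vertical secondary displacement is $\phi S(1/x_++1/x_-)/4$. The force in the third bar is $\phi^2Y$ times this displacement. It follows that $S>0$ and

$$
4=S+\frac{SY}{4}\Big(\frac1{x_+}+\frac1{x_-}\Big)\le S+\frac{SY}{1+\phi^2(S-Y^2)} .
$$

The right side increases strictly with $S$, because $\phi Y<1$. Replace $S$ by $3-Y$ and put $Z=Y-1\in[-1,2)$. Rearranging gives

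$$
Z^2<\phi^2(Z^3+5Z^2+5Z-2)\le11\phi^2Z^2 ,
$$

where we used $Z^3\le2Z^2$ and $5Z-2\le4Z^2$. This is impossible for $\phi\le1/4$, which proves the claim.

**Table 1** Weight increase over the non-robust optimum

| $\rho$ | Compatibility ignored | Example 2, lower bound on $W_{\rm top}$ | Example 1, $W_{\rm siz}$ (the worst case) |
|---|---|---|---|
| 0.001 | 0.1% | 1.19% | 1.50% |
| 0.01 | 1% | 5.52% | 7.04% |
| 0.05 | 5% | 16.1% | 21.0% |

*Remark 3* The exponent $2/3$ concerns bounds that hold uniformly over ground structures. If one structure is fixed and $Q$ is scaled to zero, then $W_{\rm top}/w_0=1+O(\rho)$. To see this, extend the support of a basic optimal solution for $f$ to a statically determinate truss, and size each bar for its largest force. Example 2 shows that the implied constant is unbounded, even among three-bar trusses.

## 5 Conclusions

For trusses of one material under a common stress bound, optimal elastic weights for independent ellipsoidal loads are subadditive after being raised to the power $2/3$. In the sizing model this law is exact in the worst case. A perturbation of relative size 5% can require about 21% more material, and never more.

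For small perturbations, the worst-case cost of robustness and the best error achievable in polynomial time (unless P = NP) have the same leading term, $\frac32\rho^{2/3}$. This holds for both sizing and topology optimization. One convex program attains this guarantee and supplies a feasible starting point for local methods such as SPCA.

We have not determined the exact worst case of $W_{\rm top}$, or the exact approximation threshold, at a given $\rho>0$. The corresponding questions with displacement constraints also remain open here.

## References

Alvarez F, Carrasco M (2005) Minimization of the expected compliance as an alternative approach to multiload truss optimization. Struct Multidiscip Optim 29:470–476

Arora S, Lund C, Motwani R, Sudan M, Szegedy M (1998) Proof verification and the hardness of approximation problems. J ACM 45:501–555

Beck A, Ben-Tal A, Tetruashvili L (2010) A sequential parametric convex approximation method with applications to nonconvex truss topology design problems. J Glob Optim 47:29–51

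Ben-Tal A, Nemirovski A (1997) Robust truss topology design via semidefinite programming. SIAM J Optim 7:991–1016

Canelas A, Carrasco M, López J. Robust truss optimization using the sequential parametric convex approximation method. Preprint, Optimization Online

Cheng G, Guo X (1997) ε-relaxed approach in structural topology optimization. Struct Optim 13:258–266

Elfving G (1952) Optimum allocation in linear regression theory. Ann Math Stat 23:255–262

Grötschel M, Lovász L, Schrijver A (1988) Geometric algorithms and combinatorial optimization. Springer, Berlin

Hemp WS (1973) Optimum structures. Clarendon Press, Oxford

Kanno Y, Guo X (2010) A mixed integer programming for robust truss topology optimization with stress constraints. Int J Numer Methods Eng 83:1675–1699

Nagtegaal JC, Prager W (1973) Optimal layout of a truss for alternative loads. Int J Mech Sci 15:583–592

Papadimitriou CH, Yannakakis M (1991) Optimization, approximation, and complexity classes. J Comput Syst Sci 43:425–440

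Poljak S, Rohn J (1993) Checking robust nonsingularity is NP-hard. Math Control Signals Syst 6:1–9

Spillers WR, Lev O (1971) Design for two loading conditions. Int J Solids Struct 7:1261–1267

Studden WJ (1971) Elfving's theorem and optimal designs for quadratic loss. Ann Math Stat 42:1613–1621

Sved G, Ginos Z (1968) Structural optimization under multiple loading. Int J Mech Sci 10:803–805

Yates DF, Templeman AB, Boffey TB (1982) The complexity of procedures for determining minimum weight trusses with discrete member sizes. Int J Solids Struct 18:487–495
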